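# The Bayesian AUC Is Minimax Rate-Optimal for Every Family of Linear Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the area under the ROC curve (AUC) of a linear classifier can be estimated from its own training set, when the classes are Gaussian with unknown covariance and the learning rule is arbitrary. For every family $\mathcal W$ of weight vectors and classes of comparable size, the minimax mean squared error is of order $\min\{1,d(\mathcal W)/N\}$. Here $N$ is the sample size and $d(\mathcal W)$ is an affine-invariant dimension of the family. The closed-form Bayesian AUC of Hassan, Huttunen, Niemi and Tohka attains this rate, although it ignores how the classifier was trained. No estimator has a better worst-case rate, even if it knows the learning rule and may rerun it without limit. For classifiers using $k$ of $P$ features, the rate is $\min\{1,k\log(eP/k)/N\}$. In particular, the AUC of every linear rule can be estimated consistently if and only if $P/N\to0$.

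## 1. INTRODUCTION

When labeled samples are scarce, the same $N$ observations in $\mathbb R^P$ must serve both to train a classifier and to assess it. An assessment that ignores the training step is optimistic, especially after feature selection [1]. Cross-validation addresses the optimism by rerunning the learning rule, but it is expensive and can be highly variable [2].

Dalton and Dougherty [3] proposed to use the posterior expectation of the error under a Gaussian model instead. Hassan et al. [4] derived the corresponding closed-form Bayesian estimator of the AUC, called CBAUC. It applies to any linear classifier and needs a single fit. In their Gaussian experiments it was optimistic, yet more accurate than cross-validation. This raises the question of whether some other estimator, tailored to the learning rule, can always remove the optimism without introducing an equally large random error.

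For particular rules this is possible. The errors of regularized discriminant analysis [5] and of logistic regression [6] can be estimated consistently when $P$ is proportional to $N$. One might expect the same for every rule, since the model is parametric and the target is a single number.

The negative results we know do not decide the question. Those in [7, 8] concern cross-validation only. Elder [9] and Gastpar et al. [10] treat general estimators, but use specially constructed discrete distributions. Leeb and Pötscher [11] study a different target, the sampling distribution of a post-selection estimator.

In this paper, we show that the answer is no, and we find the optimal rate for every family of linear classifiers. For classes of comparable size, the best estimator for the hardest rule is, up to a constant factor, no more accurate than CBAUC is uniformly over the family. The rate is governed by a worst-case version of the simultaneous inference constant of Berk et al. [12].

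The main difficulty is the lower bound. The AUC of a fixed classifier can be estimated with squared error of order $1/N$, so the rule must use the data to find a classifier about which those same data are inconclusive. We hide many good classifiers in the covariance matrix. We then show that, under a suitable prior, some candidate almost always has posterior probability close to $1/2$ of being one of them. The idea of producing posterior uncertainty at a decoding threshold appears in [9], and a related construction for Gaussian noise appears in [13]. Our proof uses stochastic localization [14, 15] and the averaging argument behind the pinning lemma [16]. The new ingredient is Lemma 2, which produces an undecided posterior with probability close to one and requires no independence between the hidden objects.

## 2. MINIMAX ESTIMATION OF THE AUC

We observe $n_j\ge2$ independent samples from $\mathcal N(\mu_j,\Sigma)$ for $j=1,2$, with $\Sigma$ positive definite. Let $X$ denote the labeled sample, and put $N=n_1+n_2$, $n=\min(n_1,n_2)$, $\theta=(\mu_1,\mu_2,\Sigma)$ and $\delta=\mu_2-\mu_1$. The population AUC of a weight vector $w\ne0$ is

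$$
\mathrm{AUC}(w\mid\theta)=\Phi\!\left(\frac{w^\top\delta}{\sqrt{2w^\top\Sigma w}}\right). \tag{1}
$$

Let $\mathcal W\subset\mathbb R^P\setminus\{0\}$ be any nonempty family of weight vectors. A *learning rule* is a measurable map $\hat w(X)\in\mathcal W$. An *estimator* is any measurable, possibly randomized, function $\hat a(X)$. The letters $c$ and $C$ denote positive absolute constants, and $c_\alpha>0$ depends only on $\alpha$. Their values may change from line to line.

**Definition 1.** The *minimax assessment risk* of $\mathcal W$ is

$$
R(\mathcal W)=\sup_{\hat w}\ \inf_{\hat a}\ \sup_\theta\ E_\theta\big(\hat a-\mathrm{AUC}(\hat w\mid\theta)\big)^2 .
$$

For an invertible matrix $A$, let $\mathcal W_A=\{Aw/\|Aw\|:w\in\mathcal W\}$. The *dimension* of $\mathcal W$ is

$$
d(\mathcal W)=\sup_A\Big(E\sup_{z\in\mathcal W_A}|z^\top\xi|\Big)^2,\qquad \xi\sim\mathcal N(0,I).
$$

The estimator is chosen after the rule. The infimum therefore includes every form of cross-validation and bootstrap, and every Bayesian estimator whose prior is adapted to the rule. We always have $2/\pi\le d(\mathcal W)\le P$.

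### 2.1. Uniform Accuracy of the Bayesian AUC

Let $\Psi_\nu$ be the Student distribution function with $\nu$ degrees of freedom. With the choice $\kappa=P+2$ made in [4], Proposition 1 of that paper can be written as

$$
\mathrm{CBAUC}(w)=\Psi_{N+3}\!\left(\sqrt{\frac{N+3}{2+1/\nu_1^*+1/\nu_2^*}}\;\frac{w^\top(m_2^*-m_1^*)}{\sqrt{w^\top S^*w}}\right). \tag{2}
$$

For zero prior means, the posterior hyperparameters are

$$
\nu_j^*=n_j+\nu_j,\qquad m_j^*=\frac{n_j\hat\mu_j}{\nu_j^*},\qquad S^*=(N-2)\hat\Sigma+S+\sum_{j=1}^2\frac{n_j\nu_j}{\nu_j^*}\hat\mu_j\hat\mu_j^\top,
$$

where $\hat\mu_j$ are the sample means and $\hat\Sigma$ is the pooled sample covariance. Unless stated otherwise we take the diffuse limit $S=0$, $\nu_j=0$, and set CBAUC to $1/2$ if $w^\top S^*w=0$. The *default* hyperparameters of [4] are $S=I$, $\nu_j=1/2$.

The upper bound is a standard uniform convergence argument.

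**Lemma 1.** *For every $\theta$,*

$$
E_\theta\sup_{w\in\mathcal W}\big(\mathrm{CBAUC}(w)-\mathrm{AUC}(w\mid\theta)\big)^2\le C\min\{1,d(\mathcal W)/n\}.
$$

*The same bound holds with the default hyperparameters if $\Sigma\succeq I/2$ and $\|\mu_1\|,\|\mu_2\|\le2$.*

*Proof.* Write $\sigma_w^2=w^\top\Sigma w$ and $\hat\sigma_w^2=w^\top\hat\Sigma w$, and define

$$
D_1=\max_j\sup_{w\in\mathcal W}\frac{|w^\top(\hat\mu_j-\mu_j)|}{\sigma_w},\qquad D_2=\sup_{w\in\mathcal W}\Big|\frac{\hat\sigma_w}{\sigma_w}-1\Big|.
$$

In distribution, $\hat\mu_j-\mu_j=\Sigma^{1/2}\xi/\sqrt{n_j}$ and $(N-2)\hat\Sigma=\Sigma^{1/2}G^\top G\Sigma^{1/2}$, where $G$ is an $(N-2)\times P$ standard Gaussian matrix. For any set $\mathcal Z$ of unit vectors, the matrix deviation inequality [17, Theorem 9.1.1] gives

$$
E\sup_{z\in\mathcal Z}\big|\|Gz\|-\sqrt{N-2}\big|\le C\,E\sup_{z\in\mathcal Z}|z^\top\xi|.
$$

Both suprema are 1-Lipschitz functions of standard Gaussian variables, so their variances are at most one. Taking $\mathcal Z=\mathcal W_{\Sigma^{1/2}}$ gives $E(D_1^2+D_2^2)\le Cd(\mathcal W)/n$.

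Since $\Phi'(x)$ and $|x\Phi'(x)|$ are at most one,

$$
|\Phi(s(x+y))-\Phi(x)|\le|\log s|+|y|\qquad(s>0). \tag{3}
$$

Together with $\Psi_\nu(x)=E\Phi(x\sqrt{\chi^2_\nu/\nu})$, this also gives $|\Psi_{N+3}-\Phi|\le C/\sqrt N$.

Suppose $D_1,D_2\le1/2$. Then the argument of $\Psi_{N+3}$ in Eq. (2) equals $s(x+y)$, where $x$ is the argument of $\Phi$ in Eq. (1), $|y|\le\sqrt2D_1$ and $|\log s|\le2D_2+C/n$. By Eq. (3), the error is at most $C(D_1+D_2+n^{-1/2})$. If $D_1$ or $D_2$ exceeds $1/2$, this bound holds because the error is at most one. Squaring and taking expectations proves the first claim.

Under the assumptions of the second claim, $D_1\le1/2$ implies $\|w\|+|w^\top\hat\mu_j|\le C\sigma_w$. When $D_1,D_2\le1/2$, the default hyperparameters therefore change $y$ and $\log s$ by at most $C/n$. ∎

### 2.2. Undecided Posteriors

The next lemma holds in any statistical model. The parameter consists of one element from each of $J$ lists. If every element is hard to guess and there are enough lists, some prior leaves one explicit yes-or-no question almost evenly balanced after the data are seen.

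**Lemma 2.** *For every $\alpha\in(0,1/10]$ there is a constant $K\ge1$ with the following property. Let $T\ge K$ and $J\ge KT$, and let $\mathcal L_1,\dots,\mathcal L_J$ be disjoint sets with at most $e^{7T}$ elements each. Let $\omega\in\mathcal L_1\times\dots\times\mathcal L_J$ have prior $\pi$, and let $X\sim P_\omega$. Assume that, for every $j$, no guess based on $X$ and $(\omega_i)_{i\ne j}$ equals $\omega_j$ with probability greater than $e^{-2T}$.*

*Then there is a prior $\pi'$ with the same support as $\pi$ under which, with probability at least $1-\alpha$,*

$$
\big|\Pr\nolimits_{\pi'}(\omega_j=z\mid X)-\tfrac12\big|\le\alpha\quad\text{for some } j \text{ and some } z\in\mathcal L_j .
$$

*Proof. Step 1: a random prior.* For each listed element $z$, let $I_z$ indicate that $z$ is a component of $\omega$. Put

$$
Y_z(t)=tI_z+B_z(t),
$$

where the $B_z$ are independent standard Brownian motions, independent of $(\omega,X)$. Given $u\in[0,\infty)^J$, reveal $Y_z(u_j)$ for all $j$ and all $z\in\mathcal L_j$. Conditionally on these values, $\omega$ has law

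$$
\pi'(\omega)\propto\pi(\omega)\exp\Big(\sum_jY_{\omega_j}(u_j)\Big),
$$

and the law of $X$ given $\omega$ is unchanged. It suffices to prove the conclusion on average over $Y$ and an independent random $u$, because some realization then provides the required prior.

Let $p=(p_z)$ and $Q$ be the conditional mean and covariance of $(I_z)$ given $X$ and the revealed values. Write $q_z$ for the columns of $Q$, and $p^{(j)}$ and $Q^{(j)}$ for the blocks of $p$ and $Q$ indexed by $\mathcal L_j$. Let $E_u$ denote expectation at a fixed $u$, and let $\partial_j=\partial/\partial u_j$.

When $u_j$ increases and the other times are fixed, the filtering equation [18, Theorem 8.1] reads

$$
dp=\sum_{z\in\mathcal L_j}q_z\,(dY_z-p_z\,du_j),
$$

and the innovations in parentheses are increments of independent standard Brownian motions. Itô's formula gives, for every smooth $f$,

$$
\partial_jE_uf(p)=\tfrac12E_u\sum_{z\in\mathcal L_j}q_z^\top\nabla^2f(p)\,q_z . \tag{4}
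$$

Choose $u_j=s+U_j$, where $s$ is uniform on $[0,T]$, each $U_j$ is uniform on $[0,32T]$, and all are independent. Write $\bar E$ for expectation including this choice, and set $\Gamma_j=\sum_{z\in\mathcal L_j}\|q_z\|^2$. By Eq. (4), the derivative of $E_u\|p\|^2$ with respect to $s$ is $\sum_jE_u\Gamma_j$. Since $0\le\|p\|^2\le J$,

$$
\sum_j\bar E\,\Gamma_j\le J/T. \tag{5}
$$

This estimate will control all interactions between the lists.

*Step 2: each component passes from unknown to known.* Choose a smooth $\psi\ge0$ that is supported on $[\frac12-\alpha,\frac12+\alpha]$, is symmetric about $1/2$, and has integral 2. Define

$$
\varphi(x)=\int_0^x(x-t)\psi(t)\,dt,\qquad g_j(p)=\sum_{z\in\mathcal L_j}\varphi(p_z).
$$

On $[0,1]$ we have $\max(0,2x-1)\le\varphi(x)\le x$ and $0\le\varphi'\le2$, and $\varphi$ vanishes on $[0,2/5]$. The vector $p^{(j)}$ is a probability vector, so at most two of its entries exceed $2/5$. Hence

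$$
0\le g_j\le1,\qquad g_j\le3\|p^{(j)}\|^2,\qquad 1-g_j\le2\big(1-\max_{z\in\mathcal L_j}p_z\big),\qquad\|\nabla g_j\|\le3. \tag{6}
$$

The expectation of $\max_{z\in\mathcal L_j}p_z$ is the best probability of guessing $\omega_j$. At $u_j=0$, the revealed values are a randomized function of $(\omega_i)_{i\neq j}$. The hypothesis therefore gives $E_u\|p^{(j)}\|^2\le e^{-2T}$ there. From $0\preceq Q^{(j)}\preceq\operatorname{diag}(p^{(j)})$ we get

$$
\|Q^{(j)}\|_{\mathrm F}^2\le\|p^{(j)}\|^2\le1. \tag{7}
$$

Eq. (4) now gives $\partial_jE_u\|p^{(j)}\|^2\le E_u\|p^{(j)}\|^2$. As $s\le T$, it follows that

$$
E_ug_j\le3e^{-T}\qquad\text{when }U_j=0. \tag{8}
$$

For $u_j\ge32T$, guess the element of $\mathcal L_j$ with the largest $Y_z(u_j)$. By a union bound, this guess fails with probability at most $|\mathcal L_j|e^{-u_j/4}\le e^{-T}$. Thus

$$
E_u(1-g_j)\le2e^{-T}\qquad\text{when }U_j=32T. \tag{9}
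$$

*Step 3: a slowly varying test function.* For $h>0$, put

$$
H(p)=\sum_z\psi(p_z),\qquad F(p)=e^{-H(p)/h},
$$

where the sum runs over all lists. If no $p_z$ is within $\alpha$ of $1/2$, then $F=1$. It is therefore enough to prove $\bar EF\le\alpha$.

Let $b=\sup|\psi''|$. Since $\psi\ge0$ on $\mathbb R$, Taylor's formula gives $(\psi')^2\le2b\psi$. Using $FH\le h$ and $F\le1$, we obtain

$$
\|\nabla F\|^2\le2b/h,\qquad\|\nabla^2F\|_{\mathrm{op}}\le3b/h .
$$

These bounds do not depend on the number or the sizes of the lists. Fix $h$, depending only on $\alpha$, so that $\|\nabla F\|$ and $\|\nabla^2F\|_{\mathrm{op}}$ are at most $\zeta=\alpha/256$.

*Step 4: two bounds on one derivative.* Let $\Lambda_j$ be the average over $u$ of $\partial_jE_u[g_jF]$. By Eq. (6), the Hessian of $g_jF$ differs from $F\nabla^2g_j$ by a matrix of norm at most $7\zeta$. Eqs. (4) and (7) give

$$
\Lambda_j\le\tfrac12\bar E\Big[F\sum_{z\in\mathcal L_j}\psi(p_z)\Big]+\tfrac72\zeta\,\bar E\,\Gamma_j. \tag{10}
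$$

On the other hand, averaging the derivative over $U_j$ gives the difference of the two endpoint values divided by $32T$. By Eqs. (8) and (9),

$$
\Lambda_j\ge\frac{\bar E[F\mid U_j=32T]-5e^{-T}}{32T}.
$$

Eq. (4) also gives $|\partial_jE_uF|\le\frac12\zeta E_u\Gamma_j$. Integrating over $U_j$ yields

$$
\bar E[F\mid U_j=32T]\ge\bar EF-16T\zeta\,\bar E\,\Gamma_j .
$$

Consequently,

$$
\Lambda_j\ge\frac{\bar EF-5e^{-T}}{32T}-\tfrac12\zeta\,\bar E\,\Gamma_j. \tag{11}
$$

Combine Eqs. (10) and (11), sum over $j$, and apply Eq. (5) and $FH\le h$. The result is

$$
\bar EF\le5e^{-T}+\frac{16hT}{J}+128\zeta\le5e^{-K}+\frac{16h}{K}+\frac\alpha2 .
$$

This is at most $\alpha$ when $K$ is large enough in terms of $\alpha$. ∎

### 2.3. Hiding Classifiers in the Covariance

To apply Lemma 2, we must improve many classifiers at once while keeping each improvement hard to detect. We do this by lowering the variance on their linear span.

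**Lemma 3.** *Let $\mathcal Z$ consist of $M\ge1$ unit vectors at pairwise distances at least $1/5$. Let $\delta$ satisfy $1/2\le z^\top\delta\le2$ for all $z\in\mathcal Z$, and let $\alpha\in(0,1/10]$. There exist a finite set $\Theta_0$ of parameters satisfying*

$$
\mu_1=0,\qquad\mu_2=\delta,\qquad\tfrac12I+\delta\delta^\top\preceq\Sigma\preceq I+\delta\delta^\top,
$$

*a rule $\hat z$ with values in $\mathcal Z$, and thresholds $t(z)$ that depend on $z$ only through $z^\top\delta$, with the following properties.*

1. *For all $\theta\in\Theta_0$ and all samples,*
$$
|\mathrm{AUC}(\hat z\mid\theta)-t(\hat z)|\ge c_\alpha\min\Big\{1,\sqrt{(1+\log M)/N}\Big\}.
$$
2. *Every guess of the sign of $\mathrm{AUC}(\hat z\mid\theta)-t(\hat z)$ based on $X$ is wrong with probability at least $1/2-2\alpha$ for some $\theta\in\Theta_0$.*

*Proof. Step 1: the family of models.* For $0<\varepsilon\le1/2$ and a subspace $V$ with orthogonal projection $\Pi_V$, set

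$$
\Sigma_V=I-\varepsilon\Pi_V+\delta\delta^\top .
$$

Let $P_V$ be the corresponding law of $X$. Under this model, the AUC of $z\in\mathcal Z$ is $f_z(\varepsilon\operatorname{dist}(z,V)^2)$, where

$$
f_z(x)=\Phi\!\left(\frac{z^\top\delta}{\sqrt{2\big((z^\top\delta)^2+1-\varepsilon+x\big)}}\right).
$$

The bounds on $z^\top\delta$ give $f_z'\le-c$ on $[0,\varepsilon]$. With $t(z)=f_z(\varepsilon/800)$, we therefore have

$$
\begin{aligned}
z\in V&\ \Longrightarrow\ \mathrm{AUC}(z\mid\theta)\ge t(z)+c\varepsilon,\\
\operatorname{dist}(z,V)\ge1/20&\ \Longrightarrow\ \mathrm{AUC}(z\mid\theta)\le t(z)-c\varepsilon.
\end{aligned} \tag{12}
$$

If $V_0\subseteq V$ and their dimensions differ by at most one, then

$$
\int\Big(\frac{dP_V}{dP_{V_0}}\Big)^2dP_{V_0}\le(1-\varepsilon^2)^{-N/2}\le e^{N\varepsilon^2}. \tag{13}
$$

To see this, first omit the term $\delta\delta^\top$. The two models then differ in at most one independent coordinate per sample, with variance $1-\varepsilon$ instead of $1$. Each such coordinate contributes the factor $(1-\varepsilon^2)^{-1/2}$. Restoring $\delta\delta^\top$ adds independent noise with the same law in both models, which cannot increase the integral, by Jensen's inequality.

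Let $K$ be the constant of Lemma 2, and put $J=\lfloor(\log M)/12\rfloor$.

*Step 2: small families.* Suppose $J<K^2$, so that $\log M$ is bounded in terms of $\alpha$. Take $\varepsilon=\alpha/\sqrt N$, a constant rule $\hat z=z$, and the two models $V=\{0\}$ and $V=\operatorname{span}(z)$. By Eq. (13), their total variation distance is at most $\frac12(e^{\alpha^2}-1)^{1/2}\le\alpha$. Both claims follow from Eq. (12).

*Step 3: the lists.* Now suppose $J\ge K^2$, and set

$$
T=J/K,\qquad L=\lceil4e^{5T}\rceil\le e^{7T},\qquad\varepsilon=\tfrac12\min\{1,\sqrt{T/N}\}.
$$

Since $1+\log M\le25KT$, this $\varepsilon$ has the size required in claim 1.

If $\dim V\le J$, then at most $21^J$ points of $\mathcal Z$ are at distance less than $1/20$ from $V$. Indeed, their projections are $1/10$-separated points in the unit ball of $V$, and the bound follows by comparing volumes.

Draw $JL$ points of $\mathcal Z$ uniformly without replacement, and arrange them in $J$ lists of length $L$. For a tuple $\omega$ with one element from each list, let $V_\omega$ be its span. Call $\omega$ *good* if every other listed point is at distance at least $1/20$ from $V_\omega$.

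Fix one position in each list and condition on the points in these positions. Each remaining listed point is uniform on the other $M-J$ points. The tuple therefore fails to be good with probability at most

$$
\frac{JL\,21^J}{M-J}\le\frac12,
$$

where we used $M\ge e^{12J}\ge3J\,e^{7J}21^J$. Hence the lists can be chosen so that at least half of all tuples are good. Fix such lists. Let $\pi$ be uniform on the good tuples, and let $\Theta_0$ consist of the corresponding models.

*Step 4: the components are hard to guess.* First let $\omega$ be uniform on all tuples. Condition on $(\omega_i)_{i\ne j}$, and let $V_0$ be the span of these components. For any guess $\hat\omega_j$, Eq. (13) and two applications of the Cauchy–Schwarz inequality give

$$
\Pr(\hat\omega_j=\omega_j)\le\frac1L\sum_{z\in\mathcal L_j}\sqrt{e^{T}P_{V_0}(\hat\omega_j=z)}\le\sqrt{e^T/L}\le\tfrac12e^{-2T}.
$$

Passing to $\pi$ at most doubles the unconditional probability of any event. Lemma 2 therefore applies and provides a prior $\pi'$ on the good tuples.

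*Step 5: the rule.* Let $\hat z$ be the listed vector whose posterior probability under $\pi'$ of being a component of $\omega$ is closest to $1/2$. Break ties in a fixed order. Every tuple in the support is good, so one of the two cases in Eq. (12) always applies to $\hat z$. This proves claim 1.

The sign in claim 2 is positive exactly when $\hat z$ is a component of $\omega$. With probability at least $1-\alpha$, each sign has posterior probability at least $1/2-\alpha$. The Bayes error of any guess is thus at least $(1-\alpha)(1/2-\alpha)\ge1/2-2\alpha$, and so is its maximum error over $\Theta_0$. ∎

### 2.4. The Minimax Rate

Lemma 1 involves the complexity of $\mathcal W$ at all scales, whereas Lemma 3 uses a single scale. The two agree because a change of covariance can magnify any small part of the family.

**Lemma 4.** *Let $M_*$ be the largest size of a subset of some $\mathcal W_A$ with pairwise distances at least $1/5$. Then $d(\mathcal W)\le C(1+\log M_*)$.*

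*Proof.* The number $M_*$ is finite because all these sets lie on the unit sphere. Fix $A$, a point $z_0\in\mathcal W_A$ and $0<r\le1/2$. Consider points $z_i\in\mathcal W_A$ within distance $r$ of $z_0$ and at pairwise distances at least $r/2$. We claim that there are at most $M_*$ of them.

Since $z_i^\top z_0\ge7/8$, each $z_i$ is the normalization of $z_0+x_i$, where $x_i\perp z_0$ and $\|x_i\|\le8r/7$. Normalization is 1-Lipschitz outside the open unit ball, so $\|x_i-x_l\|\ge r/2$ for $i\neq l$.

Let $B$ fix $z_0$ and multiply its orthogonal complement by $1/r$. The vectors $v_i=z_0+x_i/r$ have their normalizations in $\mathcal W_{BA}$, and $\|v_i\|^2\le1+64/49<5/2$. The parallelogram spanned by $v_i$ and $v_l$ has area at least $\|v_i-v_l\|\ge1/2$, because the line through these two points is at distance at least one from the origin. The sine of the angle between them is therefore at least $1/5$, and so is the distance between their normalizations. This proves the claim.

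A maximal separated subset is a net. Thus $\mathcal W_A$ is covered by $M_*$ balls of radius $1/2$ centered in $\mathcal W_A$. By the claim and induction, it is covered by $M_*^{\,i}$ balls of radius $2^{-i}$ for every $i\ge1$. Dudley's entropy bound [17, Theorem 8.1.3] gives

$$
E\sup_{z\in\mathcal W_A}|z^\top\xi|\le1+C\sum_{i\ge1}2^{-i}\sqrt{i\log M_*}\le C\sqrt{1+\log M_*}.
$$

Taking the supremum over $A$ completes the proof. ∎

We can now state the main result.

**Proposition 1.** *There are absolute constants $c,C>0$ such that, for all $P\ge1$, all $n_1,n_2\ge2$ and every family $\mathcal W$,*

$$
c\min\Big\{1,\frac{d(\mathcal W)}N\Big\}\ \le\ R(\mathcal W)\ \le\ \sup_\theta E_\theta\sup_{w\in\mathcal W}\big(\mathrm{CBAUC}(w)-\mathrm{AUC}(w\mid\theta)\big)^2\ \le\ C\min\Big\{1,\frac{d(\mathcal W)}n\Big\}.
$$

*Moreover, for each $\alpha\in(0,1/10]$ there is a rule $\hat w$ such that every estimator satisfies*

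$$
\sup_\theta\ \Pr\nolimits_\theta\Big(|\hat a-\mathrm{AUC}(\hat w\mid\theta)|\ge c_\alpha\min\big\{1,\sqrt{d(\mathcal W)/N}\big\}\Big)\ \ge\ \tfrac12-2\alpha. \tag{14}
$$

*Both lower bounds hold on a submodel in which the means are known, the Mahalanobis distance is at most one, and $\Sigma_0/2\preceq\Sigma\preceq\Sigma_0$ for a known matrix $\Sigma_0$.*

*Proof.* The upper bounds follow from Lemma 1 with $\hat a=\mathrm{CBAUC}(\hat w)$.

For the lower bounds, choose $A$ and a separated subset of $\mathcal W_A$ of size $M_*$. For a unit vector $z$,

$$
\Pr(1/2\le z^\top\xi\le2)=\Phi(2)-\Phi(1/2)>1/4 .
$$

Some vector $\delta$ therefore satisfies $1/2\le z^\top\delta\le2$ on a subset $\mathcal Z$ of size $M\ge M_*/4$. By Lemma 4, $1+\log M\ge c\,d(\mathcal W)$.

Apply Lemma 3 to $\mathcal Z$, and transform the features of its models by $x\mapsto A^\top x$. The AUC of $w$ after this invertible transformation equals the AUC of $Aw/\|Aw\|$ before it. Choosing one representative in $\mathcal W$ for each point of $\mathcal Z$ thus turns $\hat z$ into a rule $\hat w$ with values in $\mathcal W$.

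Any estimator $\hat a$ gives a guess, namely the sign of $\hat a-t(\hat z)$. When this guess is wrong, the estimation error is at least the gap in claim 1 of Lemma 3. Claim 2 then gives Eq. (14). Taking $\alpha=1/10$ gives the lower bound on $R(\mathcal W)$.

Finally, the transformed means are $0$ and $A^\top\delta$, and we may take $\Sigma_0=A^\top(I+\delta\delta^\top)A$. The inequality $\Sigma_V\succeq\delta\delta^\top$ implies $\delta^\top\Sigma_V^{-1}\delta\le1$, and this quantity is unchanged by the transformation. ∎

In particular, along any sequence of problems with $n/N$ bounded away from zero, the following statements are equivalent:

- The minimax assessment risk tends to zero.
- CBAUC is consistent uniformly over $\mathcal W$ and $\theta$.
- $d(\mathcal W)/N\to0$.

## 3. CONSEQUENCES

We apply the result to the situations discussed in [4]. In Sections 3.1 and 3.2 we assume $n\ge N/4$; any other fixed fraction changes only the constants. Let $\mathcal S_k$ be the family of weight vectors with at most $k$ nonzero entries, and put

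$$
r_k=\min\Big\{1,\frac{k\log(eP/k)}N\Big\}.
$$

### 3.1. High and Moderate Dimensionality

For general families, the matrix $\Sigma_0$ may be ill-conditioned. For feature selection with $k\ge2$, well-conditioned models suffice.

**Corollary 1.** *For $1\le k\le P$, we have $cr_k\le R(\mathcal S_k)\le Cr_k$. If $k\ge2$, the same bounds hold when the parameters are restricted to $I/2\preceq\Sigma\preceq2I$ and $\|\mu_j\|\le2$. On that restricted model, CBAUC with the default hyperparameters attains the rate.*

*Proof.* For every $A$, the set $(\mathcal S_k)_A$ lies in a union of $\binom Pk$ subspaces of dimension $k$. Gaussian concentration gives

$$
\sqrt{d(\mathcal S_k)}\le\sqrt k+\sqrt{2\log\tbinom Pk}.
$$

Conversely, take $A=I$ and form $k$ disjoint groups of $\lfloor P/k\rfloor$ coordinates. In each group, put weight $\operatorname{sgn}(\xi_i)/\sqrt k$ on the coordinate with the largest $|\xi_i|$. This shows $d(\mathcal S_k)\ge ck\log(eP/k)$, and Proposition 1 gives the first claim.

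Let $k\ge2$. By the Varshamov–Gilbert bounds [19, Lemmas 4.7 and 4.10], the $s$-sparse unit vectors in $\mathbb R^m$ contain a $1/2$-separated set whose size has logarithm at least $cs\log(em/s)$. Take such vectors $v$ on coordinates $2,\dots,P$, with $s=k-1$. Writing $e_1$ for the first coordinate vector, apply Lemma 3 with

$$
z=(e_1+v)/\sqrt2,\qquad\delta=e_1. \tag{15}
$$

Here $\log M\ge ck\log(eP/k)$, and all the resulting models satisfy the stated restrictions. The lower bound follows as in Proposition 1, and the upper bound is Lemma 1. ∎

With $k=P$, the rate is $\min\{1,P/N\}$. Hence the consistency results of [5, 6] cannot be extended to all linear rules at any fixed positive ratio $P/N$, however small.

### 3.2. Model Selection

Hassan et al. [4] point out that bias may matter less when the aim is only to select the better model. In the worst case, selection has the same rate as estimation. Define the *loss* of a selector as the largest true AUC among the trained candidates minus the true AUC of the one it selects.

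**Corollary 2.** *Let $P\ge3$ and $2\le k\le P$. Among any finite collection of rules with values in $\mathcal S_k$, selection by CBAUC has expected loss at most $C\sqrt{r_k}$. There are two such rules for which every selector has expected loss at least $c\sqrt{r_k}$ for some $\theta$.*

*Proof.* The loss of selection by CBAUC is at most twice its uniform error, so Lemma 1 gives the upper bound.

For the lower bound, use Eq. (15) on the first $P-1$ features, with sparsity $\min(k,P-1)$ and $\alpha=1/10$. Since $z^\top\delta$ is constant, the threshold $t(z)$ is a fixed number $t$. Let the last feature be independent of the others, with unit variance and class means $0$ and $\sqrt2\,\Phi^{-1}(t)$. The rule using only this feature has AUC exactly $t$. Choosing between it and $\hat z$ amounts to guessing the sign in Lemma 3, and each wrong choice loses at least $c\sqrt{r_k}$. ∎

### 3.3. Unequal Covariances and Class Imbalance

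If the classes have separate covariance matrices, the term $2w^\top\Sigma w$ in Eq. (1) becomes $w^\top(\Sigma_1+\Sigma_2)w$. In this model we obtain the rate for every degree of imbalance.

**Corollary 3.** *With separate unknown covariance matrices, the minimax assessment risk of every family $\mathcal W$ lies between $c\min\{1,d(\mathcal W)/n\}$ and $C\min\{1,d(\mathcal W)/n\}$.*

*Proof.* For the upper bound, substitute the sample means and the two sample covariances into the AUC formula. The bounds on $D_1$ and $D_2$ in Lemma 1 apply to each class separately. The ratio of the estimated to the true sum of variances lies between the two individual ratios. Eq. (3) then completes the argument.

For the lower bound, repeat Lemma 3 with covariance $\Sigma_V$ in the smaller class and $I+\delta\delta^\top$ in the other class. Only $n$ observations now depend on $V$, so $n$ replaces $N$ in Eq. (13) and in the choice of $\varepsilon$. The expression under the square root in $f_z$ becomes $2(z^\top\delta)^2+2-\varepsilon+x$, so Eq. (12) still holds. The rest of the proof is unchanged. ∎

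## 4. Conclusions

For Gaussian classes of comparable size with unknown covariance, we determined the minimax rate for estimating the AUC over every family of linear classifiers. The Bayesian AUC attains this rate from a single fit. Its error can be reduced for particular learning rules, but no resampling scheme, bias correction or choice of prior improves its order for all rules. A better guarantee requires a restriction on the rule or on the model, or data withheld from training.

The results are worst-case statements, and we have not optimized the constants. The hard rule evaluates a posterior over exponentially many hypotheses, and we do not know whether a polynomial-time rule can be equally hard to assess. We also leave open the rate for a common covariance under extreme imbalance, $n/N\to0$, where the two bounds of Proposition 1 can differ.
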